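# The Price of Slack Constraints in Conservative Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic convex optimization with $N$ expectation constraints, each of which must hold in expectation on average over $T$ iterates. Under unit bounds on the domain diameter and the second moments, and with a known Slater margin $\sigma$, the conservative algorithm of Akhtar, Bedi, and Rajawat meets this requirement with an optimality gap of $O(\sqrt N\sigma^{-3}T^{-1/2})$. We determine how far this guarantee can be improved. Suppose that the sorted constraint slacks at an optimal solution are at least $0=s_1\le\dots\le s_N$, and that it is unknown which constraint has which slack. For $\sigma\le1/6$, $s_N\le1/16$, and $T$ at least a constant multiple of $\sigma^{-2}\log(N+1)$, the minimax average gap is, up to absolute constants,

$$
\frac1{\sigma T}\sum_{k=1}^N\frac{1}{k\left(s_k+\sqrt{\log(k+1)/T}\right)}.
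$$

The lower bound holds already for linear programs over boxes in which only the right-hand sides are noisy. One single-loop projected algorithm attains it for all slack sequences simultaneously, without knowing them. In particular, the optimal worst-case gap is of order $\sigma^{-1}\sqrt{\log(N+1)/T}$. We also show that not knowing the order of the slacks can cost a factor of order $\sqrt{\log N}$.

## I. Introduction

The subject of this paper is the convex program

$$
F^\star=\min_{x\in\mathcal X}F(x):=\mathbb E f(x,\theta)\quad\text{s.t.}\quad H_i(x):=\mathbb E h_i(x,\theta)\le0,\quad i=1,\dots,N,\tag{1}
$$

where $\mathcal X$ is convex and compact and the law of $\theta$ is unknown. In round $t$, a possibly randomized algorithm chooses $x_t\in\mathcal X$. It then receives $(\nabla f,h,\nabla h)$ at $(x_t,\theta_t)$ for a fresh independent sample $\theta_t$. Its cumulative gap and violation are

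$$
G=\sum_{t=1}^T\big(\mathbb EF(x_t)-F^\star\big),\qquad V=\max_{i}\sum_{t=1}^T\mathbb EH_i(x_t).
$$

As in [1], the goal is to make the average gap $G/T$ small subject to *zero average violation*, that is, $V\le0$. We scale the diameter of $\mathcal X$ and the second-moment bounds to one, and write $\sigma$ for the Slater margin (Assumptions 1–3).

### A. Background

**Conservative algorithms** obtain $V\le0$ by tightening the constraints. The idea was used for deterministic constraints in [2]. For stochastic constraints, an average gap and violation of order $T^{-1/2}$ were obtained in [3]. The CSOA algorithm of [1] removes the violation by adding a common constant to every constraint. Its gap is at most $KT^{-1/2}$, where the constant $K$ computed in the proof of [1, Theorem 1] has order $\sqrt N\sigma^{-3}$ in our units. Later work treats adversarial objectives and bandit feedback [4], general regret minimizers with a recovery phase [5], and problems without Slater's condition [6].

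These guarantees do not distinguish a binding constraint from a slack one. Yet when there are many constraints, such as one fairness requirement per subgroup, most may be slack at the solution. This raises the question of what each slack constraint must cost.

**Lower bounds** for noisy constraints have been proved under other criteria. In [7], $\Omega(\epsilon^{-2}\log N)$ calls are shown to be necessary in the worst case for returning one $\epsilon$-optimal, $\epsilon$-feasible point. That bound involves neither the slacks nor the Slater margin. The bounds on hard violation in [8] do not allow cancellation across rounds. The local minimax theory of [9] is asymptotic and has deterministic constraints.

**Prediction with expert advice** offers the closest analogue of our result. With independent rounds and a gap $\Delta$ between the best expert and the others, the optimal regret has order $(\log N)/\Delta$ [10]. If $k$ experts can be best, a term $\sqrt{T\log k}$ is added. Root-entropic regularizers adapt to $k$ and to the gaps [11], [12]. Those results assume that the inferior experts are inferior in every round. In (1), the slacks refer to a single unknown point, and every constraint may be violated at the iterates.

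**Table I.** Guarantees for (1). The first two rows suppress the dependence on $N$ and $\sigma$. The last two hold in the parameter range stated below.

| Reference | Average gap | Average violation |
|---|---|---|
| [3] | $O(T^{-1/2})$ | $O(T^{-1/2})$ |
| [4] | $O(T^{-1/2})$ | zero |
| CSOA [1] | $O(\sqrt N\sigma^{-3}T^{-1/2})$ | zero |
| This paper, worst case | $\Theta\big(\sigma^{-1}\sqrt{\log(N+1)/T}\big)$ | zero |
| This paper, slack profile $s$ | $\Theta\big(R_T(s)/(\sigma T)\big)$ | zero |

### B. Contributions

A *slack profile* is a sequence $0=s_1\le s_2\le\dots\le s_N\le1$. A feasible point $u$ *dominates* $s$ if, for every $k$, the $k$-th smallest of the numbers $-H_i(u)$ is at least $s_k$. Let $\mathcal P(\sigma,s)$ be the class of problems that satisfy Assumptions 1–3 and have an optimal solution dominating $s$. Define

$$
\ell_k=\sqrt{\log(k+1)},\qquad\varepsilon_k=\frac{\ell_k}{\sqrt T},\qquad R_T(s)=\sum_{k=1}^N\frac1{k(s_k+\varepsilon_k)}.\tag{2}
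$$

For $T\ge C\sigma^{-2}\log(N+1)$, with $C$ an absolute constant, we prove the following.

- **A lower bound for every profile.** If $\sigma\le1/6$ and $s_N\le1/16$, any algorithm with zero average violation on $\mathcal P(\sigma,s)$ has $G=\Omega(R_T(s)/\sigma)$ on some problem in this class. This holds even if the algorithm knows $s$ (Theorem 2).
- **One algorithm that matches it.** Slack-adaptive CSOA (**SA-CSOA**) is given $\sigma$ and $T$, but not $s$. It has zero average violation and $G=O(R_T(s)/\sigma)$ on every class $\mathcal P(\sigma,s)$ (Theorem 1). It needs only the separate second-moment bounds used in [1].
- **The cost of an unknown order.** For a suitable profile, being told which constraint has which slack reduces the optimal gap by a factor of order $\sqrt{\log(N+1)}$ (Proposition 1).

The dual weights of SA-CSOA are of the root-entropic type developed in [11], [12]. Cancelling a data-dependent regret bound against gaps is the self-bounding technique; see [13]. Truncation with an upward correction is familiar from heavy-tailed bandits [14], and a final recovery phase appears in [5]. The lower bound uses Assouad's method [15] and a mixture calculation from sparse detection [16]. Its main new ingredient is a nested family of constraints on which the losses from all slack scales accumulate.

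## II. Algorithm Development

A tightening fixed in advance has to cover the violation of the hardest admissible problem. SA-CSOA instead maintains a running bound $A_t$ on the regret of its dual iterates. Near the end of the horizon, it tightens all constraints for a number of rounds proportional to $A_t/\sigma$.

### A. Dual update

We add a dummy constraint with index $0$ and value zero. The multipliers are $(2/\sigma)p_{t,i}$, where $p_t$ is a probability vector on $\{0,\dots,N\}$. Define

$$
w(z)=e^{4-z^2},\qquad\beta_t=\sqrt{t+t_0},\qquad\Psi(p)=\sum_{i=0}^Np_i\sqrt{4+\log(1/p_i)},
$$

where $t_0\ge4+\log(N+1)$ is a parameter. Given scores $S_{t-1}\in\mathbb R^{N+1}$, set

$$
z_{t,i}=\frac{m_t-S_{t-1,i}}{\beta_t},\qquad p_{t,i}=w(z_{t,i}),\qquad a_t=\frac{\Psi(p_t)}{\beta_t}.\tag{3}
$$

Here $m_t>\max_iS_{t-1,i}$ is the unique number for which $\sum_ip_{t,i}=1$. Consequently $z_{t,i}\ge2$ and $\Psi(p_t)=\langle p_t,z_t\rangle$.

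After observing a gain vector $y_t$, update

$$
\rho_{t,i}=\min\Big\{\frac{z_{t,i}}{\beta_t},1\Big\},\qquad S_{t,i}=S_{t-1,i}+\operatorname{clip}\big(y_{t,i},1/\rho_{t,i}\big)+\rho_{t,i},\tag{4}
$$

where $\operatorname{clip}(\cdot,c)$ is the projection onto $[-c,c]$. Each constraint thus has its own margin $\rho_{t,i}$. The margin is small when the multiplier is large, which is when tightening is expensive.

### B. Slack-Adaptive CSOA (SA-CSOA)

**Algorithm 1.** Choose any $x_1\in\mathcal X$. Set $t_0=4+\log(N+1)$, $S_0=0$, $A_0=t_0+\sqrt T$, $\eta=\sigma/(3\sqrt T)$, and $\kappa=3600$. For $t=1,\dots,T$:

1. Set $\upsilon_t=\sigma$ if $\sigma(T-t+1)\le\kappa A_{t-1}$, and $\upsilon_t=0$ otherwise.
2. Compute $p_t$ and $a_t$ from (3), and set $A_t=A_{t-1}+a_t$.
3. Query the oracle at $x_t$. With $\Pi_{\mathcal X}$ denoting Euclidean projection, set
$$
g_t=\nabla f(x_t,\theta_t)+\frac2\sigma\sum_{i=1}^Np_{t,i}\nabla h_i(x_t,\theta_t),\qquad x_{t+1}=\Pi_{\mathcal X}[x_t-\eta g_t].
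$$
4. Apply (4) with $y_{t,0}=0$ and $y_{t,i}=(h_i(x_t,\theta_t)+\upsilon_t)/2$ for $i\ge1$.

Each round uses one oracle call, one projection, and one scalar normalization. The numerical constants have not been optimized.

## III. Convergence Analysis

Throughout, $f(\cdot,\theta)$ and $h_i(\cdot,\theta)$ are convex on a neighborhood of $\mathcal X$. The symbol $\nabla$ denotes a subgradient whose expectation is a subgradient of $F$ or $H_i$. We write $\mathbb E_t$ for expectation given the history before $\theta_t$ is drawn.

**Assumption 1** (*Second moments*). For all $x\in\mathcal X$ and all $i$, each of $\mathbb E\|\nabla f(x,\theta)\|^2$, $\mathbb E\|\nabla h_i(x,\theta)\|^2$, and $\mathbb Eh_i(x,\theta)^2$ is at most one.

**Assumption 2** (*Domain*). The convex compact set $\mathcal X$ has Euclidean diameter at most one.

**Assumption 3** (*Slater margin*). Some $\tilde x\in\mathcal X$ satisfies $H_i(\tilde x)\le-\sigma<0$ for all $i$. The number $\sigma$ is known, but $\tilde x$ is not.

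Any problem satisfying Assumptions 1–4 of [1] takes this form after rescaling $x$, $f$, and $h$. The noise may be arbitrarily dependent across constraints.

The assumptions imply that $F$ is 1-Lipschitz on $\mathcal X$ and that $\sigma\le1$. They also give, for every algorithm,

$$
\sigma G\ge-V\qquad\text{whenever }V>0.\tag{5}
$$

To see this, put $\bar x=T^{-1}\sum_t\mathbb Ex_t$ and $\alpha=V/(V+\sigma T)$. The point $(1-\alpha)\bar x+\alpha\tilde x$ is feasible by convexity. Hence $F^\star\le F(\bar x)+\alpha\le F^\star+G/T+V/(\sigma T)$.

### A. Convergence rate of SA-CSOA

The first lemma bounds the dual regret by the quantities $a_t$, which the algorithm observes. Put

$$
W(z)=\int_z^\infty w(u)\,du,\qquad\Phi(S,\beta)=\min_{m\ge\max_iS_i}\Big\{m+\beta\sum_{i=0}^NW\Big(\frac{m-S_i}\beta\Big)\Big\}.
$$

**Lemma 1.** *Run (3)–(4) from a deterministic $S_0$, with $t_0\ge4+\log(N+1)$. Suppose that $\mathbb E_ty_t=\mu_t$ and $\mathbb E_ty_{t,i}^2\le1$ for all $t$ and $i$. Then, for every $i$,*

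$$
\mathbb E\sum_{t=1}^T\big(\mu_{t,i}-\langle p_t,\mu_t\rangle\big)\le\Phi(S_0,\beta_0)-S_{0,i}+128+222\,\mathbb E\sum_{t=1}^Ta_t.
$$

*If $S_0=0$ and $t_0=4+\log(N+1)$, the right side is at most $222\big(t_0+\mathbb E\sum_ta_t\big)$.*

The proof is in Appendix A. Next, let

$$
\tau=\min\{t\ge0:\sigma(T-t)\le\kappa A_t\},\qquad M=T-\tau.
$$

Since $A_t$ increases, $\upsilon_t=\sigma$ holds exactly in the last $M$ rounds.

**Lemma 2.** *If $\sigma^2T\ge64\kappa^2t_0$, then every run of Algorithm 1 satisfies*

$$
A_T\le2A_\tau,\qquad\kappa A_T/4\le\sigma M\le\kappa A_\tau.
$$

**Proof:** Jensen's inequality gives $\Psi(p)\le\sqrt{t_0}$, so $a_t\le\min\{1,\sqrt{t_0/t}\}$. It follows that

$$
A_T\le t_0+\sqrt T+2\sqrt{t_0T}\le4\sqrt{t_0T}.
$$

By the definition of $\tau$, we have $\sigma M\le\kappa A_\tau\le\sigma T/2$. Thus $\tau\ge T/2$, and

$$
A_T-A_\tau\le M\sqrt{2t_0/T}\le\frac{\sqrt2\,\sigma M}{8\kappa}\le A_\tau.
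$$

Minimality of $\tau$ gives $\sigma(M+1)>\kappa A_{\tau-1}\ge\kappa(A_\tau-1)$. Since $A_\tau\ge4$, we obtain $\sigma M\ge\kappa(A_\tau-2)\ge\kappa A_\tau/2\ge\kappa A_T/4$. ∎

The third lemma is deterministic and produces the harmonic sum (2). Its proof is in Appendix B.

**Lemma 3.** *Every probability vector $p$ on $\{0,\dots,N\}$ satisfies*

$$
\Psi(p)\le3+\sqrt2\sum_{k=1}^Np_k\ell_k.\tag{6}
$$

*For every slack profile $s$ and every $c>0$,*

$$
\sum_{t=1}^T\max_{1\le k\le N}\Big[\frac{c\ell_k}{\sqrt t}-s_k\Big]_+\le8c(1+\sqrt2c)R_T(s).\tag{7}
$$

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. Under Assumptions 1–3, if $T\ge C_1\sigma^{-2}\log(N+1)$, then SA-CSOA has $V\le0$. Moreover, for every feasible $u$ and every slack profile $s$ that $u$ dominates,*

$$
\frac1T\sum_{t=1}^T\mathbb EF(x_t)\le F(u)+\frac{C_2R_T(s)}{\sigma T}.\tag{8}
$$

*In particular, $G\le C_2R_T(s)/\sigma$ on $\mathcal P(\sigma,s)$.*

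**Proof:** Choose $C_1$ so that Lemma 2 applies. For the analysis, relabel the constraints so that $H_k(u)\le-s_k$. We first derive a joint bound on $G$ and $V$, and then treat each in turn.

*Joint bound.* Let $u_t=u$ for $t\le\tau$ and $u_t=\tilde x$ for $t>\tau$. Nonexpansiveness of the projection gives

$$
\langle g_t,x_t-u_t\rangle\le\frac{\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2}{2\eta}+\frac\eta2\|g_t\|^2.
$$

The first term telescopes on each of the two time intervals. Minkowski's inequality gives $\mathbb E_t\|g_t\|^2\le(1+2/\sigma)^2\le9/\sigma^2$. The quantities $u_t$, $x_t$, and $p_t$ are determined before $\theta_t$ is drawn, so convexity yields

$$
\mathbb E\sum_t\Big[F(x_t)-F(u_t)+\frac2\sigma\sum_{k\ge1}p_{t,k}\big(H_k(x_t)-H_k(u_t)\big)\Big]\le\frac1\eta+\frac{9\eta T}{2\sigma^2}\le\frac{5\sqrt T}\sigma.\tag{9}
$$

The gains in Algorithm 1 satisfy the hypothesis of Lemma 1. Applying that lemma to each index, including $0$, gives

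$$
[V+\sigma\mathbb EM]_+\le\mathbb E\sum_t\sum_{k\ge1}p_{t,k}\big(H_k(x_t)+\upsilon_t\big)+444\Big(t_0+\mathbb E\sum_ta_t\Big).\tag{10}
$$

For $t\le\tau$, we have $H_k(u_t)+\upsilon_t\le-s_k$. For $t>\tau$, we have $H_k(u_t)+\upsilon_t\le0$ and $F(u_t)-F^\star\le1$. Adding $\sigma$ times (9) to twice (10) therefore gives

$$
\sigma G+2[V+\sigma\mathbb EM]_+\le\sigma T\big(F(u)-F^\star\big)+\sigma\mathbb EM+888\,\mathbb EA_T-2\,\mathbb E\sum_{t\le\tau}\sum_{k\ge1}p_{t,k}s_k.\tag{11}
$$

*Constraint violation.* Apply (11) with $u$ optimal and $s=0$. If $V>0$, then (5) and (11) imply

$$
V\le888\,\mathbb EA_T-\sigma\mathbb EM.
$$

Lemma 2 gives $\sigma M\ge900A_T$, so the right side is negative. This contradiction proves $V\le0$.

*Optimality gap.* Return to general $u$ and $s$. Lemma 2 gives $\sigma M+888A_T\le2\kappa A_\tau$. Hence (11) implies

$$
\sigma G\le\sigma T\big(F(u)-F^\star\big)+2\,\mathbb E\Big[\kappa A_\tau-\sum_{t\le\tau}\sum_{k\ge1}p_{t,k}s_k\Big].
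$$

By (6) and $\beta_t\ge\sqrt t$, the expression in brackets is at most

$$
\kappa\big(t_0+7\sqrt T\big)+\sum_{t=1}^T\max_k\Big[\frac{\sqrt2\kappa\ell_k}{\sqrt t}-s_k\Big]_+.
$$

The sum is $O(R_T(s))$ by (7). The first term is also $O(R_T(s))$. Indeed, $s_1=0$ gives $R_T(s)\ge\sqrt T$, and $s_k+\varepsilon_k\le2$ gives $R_T(s)\ge\frac12\log(N+1)$. This proves (8). ∎

### B. Lower bound for all conservative algorithms

**Theorem 2.** *Let $\sigma\le1/6$, let $s$ be a slack profile with $s_N\le1/16$, and let $T\ge64\sigma^{-2}\log(N+1)$. If an algorithm has $V\le0$ on every problem in $\mathcal P(\sigma,s)$, then on some problem in this class,*

$$
G\ge10^{-5}\,\frac{R_T(s)}\sigma.
$$

*This remains true if the class is restricted to linear programs over boxes with exact gradients and independent Gaussian noise on the constraint values.*

The idea is to hide one sign at each slack scale. To find the sign at a scale with $n$ constraints and slack $\delta$, the algorithm must detect a sparse set of tighter constraints. This takes about $\delta^{-2}\log n$ rounds, each of which costs about $\delta/\sigma$. The costs appear as nonnegative terms of the Lagrangian, so later rounds cannot recover them.

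We first select the scales. Write $d_k=s_k+\varepsilon_k$, which is increasing in $k$.

**Lemma 4.** *Let $N\ge2$. There are powers of two $1=n_0<n_1<\dots<n_J\le N$ such that, with $\delta_0=0$ and $\delta_j=d_{n_j}$ for $j\ge1$,*

$$
n_{j-1}\le n_j^{1/4},\qquad\delta_{j-1}\le\frac{\delta_j}2,\qquad R_T(s)\le\sqrt{\frac T{\log2}}+11\sum_{j=1}^J\frac{\log n_j}{\delta_j}.\tag{12}
$$

**Proof:** Call the numbers $2^{4^l}\le N$, for $l\ge0$, candidates. Select the largest candidate. Then, for as long as possible, select the largest candidate whose $d$-value is at most half that of the last one selected. List the selected candidates in increasing order. The first two properties follow.

For a candidate $\nu$, the indices $\nu\le k<\nu^4$ contribute at most $4(\log\nu)/d_\nu$ to $R_T(s)$. These ranges cover all $k\ge2$. Each candidate in $(n_{j-1},n_j]$ has $d_\nu>\delta_j/2$, and the logarithms of these candidates sum to at most $\frac43\log n_j$. Together they contribute at most $\frac{32}3(\log n_j)/\delta_j$. Adding the term $k=1$ gives (12). ∎

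**Proof of Theorem 2:** In every instance below, $f=F$ and $h_i(x,\theta)=H_i(x)+\theta_i$, where $\theta\sim\mathcal N(0,\frac12I_N)$. Any constraint not otherwise specified is $H_i\equiv-1/2$.

Within each of the two families below, only a vector $b$ of right-hand sides varies. Thus $x_t$ is a fixed function of the algorithm's random seed and of $t-1$ independent noisy observations of $b$.

*Step 1: One binding constraint.* Put $r=1/(8\sigma\sqrt T)\le1/4$. For $x=(v_0,v_1)\in[-1/4,0]\times[0,r]$, let

$$
F(x)=-\frac{v_0}2-\frac{v_1}4,\qquad H_1(x)=4\sigma(v_0+v_1)-b,\qquad b\in\{0,4\sigma r\}.
$$

Both problems belong to $\mathcal P(\sigma,s)$, with Slater point $(-1/4,0)$.

If $b=4\sigma r$, the whole box is feasible and $F-F^\star\ge(r-v_1)/4$. If $b=0$, then $F+H_1/(8\sigma)=v_1/4$. In that case $F^\star=0$, and $V\le0$ implies $G\ge\frac14\sum_t\mathbb Ev_{t,1}$.

The Kullback–Leibler divergence between the two laws of $T$ observations is $T(4\sigma r)^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two cumulative gaps therefore sum to at least $Tr/8$, so one problem has

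$$
G\ge\frac{\sqrt T}{128\sigma}.\tag{13}
$$

This proves the theorem for $N=1$. From now on let $N\ge2$, and take the scales of Lemma 4.

*Step 2: Nested constraints.* The numbers $q_j=n_j/(2n_{j-1})$ are positive integers. Index $n_J$ of the constraints by

$$
i=(i_1,\dots,i_J)\in\prod_{j=1}^J\big(\{-1,1\}\times\{1,\dots,q_j\}\big).
$$

Let $e_j(i)$ be the sign in the component $i_j$. The prefix $i_{<j}=(i_1,\dots,i_{j-1})$ has $n_{j-1}$ possible values.

Draw the following hidden variables independently and uniformly:

- a sign $\omega_j$ for each $j$;
- a label $\phi_j(\pi)\in\{1,\dots,q_j\}$ for each $j$ and each prefix $\pi$ of length $j-1$.

Say that $i$ *matches at* $j$ if $i_j=(\omega_j,\phi_j(i_{<j}))$. Let the *level* $L(i)$ be the largest $j$ at which $i$ fails to match, or $0$ if it matches everywhere.

An index of level at most $j$ is determined by its first $j$ components, which are arbitrary. There are therefore exactly $n_j$ such indices. In particular, a unique index $i^\star$ has level zero.

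On the box $|v_0|\le1/4$, $|v_j|\le\sqrt{\delta_j}$ for $1\le j\le J$, define

$$
F(x)=-v_0,\qquad H_i(x)=4\sigma v_0+\sum_{j=1}^J\big(\delta_j-\sqrt{\delta_j}\,e_j(i)v_j\big)-b_i,\qquad b_i=5\delta_{L(i)}.
$$

Since $e_j(i^\star)=\omega_j$ for all $j$,

$$
4\sigma F(x)+H_{i^\star}(x)=\sum_{j=1}^J\big(\delta_j-\sqrt{\delta_j}\,\omega_jv_j\big).\tag{14}
$$

Every summand on the right is nonnegative on the box.

*Step 3: Membership in the class.* The hypotheses give $\delta_J\le1/16+1/48=1/12$, so $\sum_j\delta_j\le1/6$. The squared diameter of the box is at most $1/4+4/6<1$. Also $\|\nabla F\|=1$ and $\|\nabla H_i\|^2\le16\sigma^2+1/6<1$. Finally $|H_i|\le7/12$, so $\mathbb Eh_i^2\le(7/12)^2+1/2<1$.

Let $x^\star$ have coordinates $v_0=0$ and $v_j=\omega_j\sqrt{\delta_j}$. If $L(i)=j$, then $e_l(i)=\omega_l$ for all $l>j$. Therefore

$$
H_i(x^\star)\le2\sum_{l\le j}\delta_l-5\delta_j\le-\delta_j.
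$$

Thus $x^\star$ is feasible, and (14) shows that it is optimal, with $F^\star=0$. Changing its coordinate $v_0$ to $-1/4$ gives a Slater point with margin $\sigma$.

At most $n_{j-1}$ constraints have slack below $\delta_j$ at $x^\star$. For $n_{j-1}<k\le n_j$, the $k$-th smallest slack is therefore at least $\delta_j\ge s_k$. For $k>n_J$, it is at least $1/2$. Hence every instance belongs to $\mathcal P(\sigma,s)$.

*Step 4: Each sign stays hidden.* Fix $j$ and a round $t$ with

$$
t-1\le\frac{\log n_j}{1000\,\delta_j^2}.\tag{15}
$$

Condition on $(\omega_l,\phi_l)$ for all $l\ne j$. This determines the set $\{i:L(i)\le j\}$ and all values $b_i$ outside it.

The set splits into $n_{j-1}$ groups of size $2q_j$, one for each prefix $\pi$. In group $\pi$, all right-hand sides equal $5\delta_j$, except at the element with $i_j=(\omega_j,\phi_j(\pi))$. There the value is lower by some $c_\pi\in(0,5\delta_j]$. The number $c_\pi$ is determined by $\pi$ and the conditioning.

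Let $P_\pm$ be the conditional law of the first $t-1$ observations given $\omega_j=\pm1$, with $\phi_j$ averaged out. Let $Q$ be the corresponding law when all $c_\pi$ are replaced by zero.

The ratio $dP_\pm/dQ$ is a product over groups. Each factor is the average of $q_j$ Gaussian likelihood ratios. Under $Q$, all these likelihood ratios are independent with mean one. By (15), their second moments are

$$
e^{2(t-1)c_\pi^2}\le e^{50(t-1)\delta_j^2}\le n_j^{1/20}\le1+\frac{\sqrt{n_j}}{10}.
$$

Consequently,

$$
1+\chi^2(P_\pm\|Q)\le\Big(1+\frac{\sqrt{n_j}}{10q_j}\Big)^{n_{j-1}}\le\exp\Big(\frac{n_{j-1}^2}{5\sqrt{n_j}}\Big)\le e^{1/5}<\frac54.
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. Using $|v_{t,j}|\le\sqrt{\delta_j}$ and removing the conditioning, we obtain

$$
\mathbb E\big[\delta_j-\sqrt{\delta_j}\,\omega_jv_{t,j}\big]\ge\delta_j/2.\tag{16}
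$$

*Step 5: Summing the scales.* Since $\delta_j\ge\varepsilon_{n_j}$, the right side of (15) is at most $T/1000$. At least $(\log n_j)/(1000\delta_j^2)$ rounds $t\le T$ therefore satisfy (15).

Sum (14) over the iterates and take expectations. On each instance, the contribution of $H_{i^\star}$ is nonpositive because $V\le0$. Averaging over the hidden variables and applying (16) shows that some instance has

$$
G\ge\frac1{8000\,\sigma}\sum_{j=1}^J\frac{\log n_j}{\delta_j}.\tag{17}
$$

Let $G_{\max}$ be the larger of the gaps in (13) and (17). By (12),

$$
R_T(s)\le\Big(\frac{128}{\sqrt{\log2}}+88000\Big)\sigma G_{\max}\le10^5\sigma G_{\max}.
$$

This completes the proof. ∎

The proof is unchanged if each round reveals the entire functions $f(\cdot,\theta_t)$ and $h(\cdot,\theta_t)$. It also places no restriction on how the algorithm accesses $\mathcal X$. It therefore covers sample reuse, gradient tracking, and projection-free methods such as FW-CSOA [1].

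**Remark 1.** By Theorems 1 and 2, knowing the sorted slacks improves the minimax gap by at most a constant factor. Knowing which constraint has which slack can help much more.

**Proposition 1.** *Let $s_1=0$ and $s_k=2600\,\varepsilon_k$ for $k\ge2$. There is an absolute constant $C_3$ such that the following holds for $\sigma\le1/6$ and $T\ge C_3\sigma^{-2}\log(N+1)$.*

*(a) The minimax value of $G$ on $\mathcal P(\sigma,s)$, subject to $V\le0$, has order $\sqrt{T\log(N+1)}/\sigma$.*

*(b) On the subclass in which an optimal solution satisfies $H_k(x^\star)\le-s_k$ for every $k$, it has order $\sqrt T/\sigma$.*

The proof is in Appendix C.

## IV. Examples

We evaluate the rate for three profiles.

**Corollary 1.** *Under the hypotheses of Theorems 1 and 2, the minimax average gap on $\mathcal P(\sigma,s)$, subject to zero average violation, has the following orders.*

*(a) If $s=0$, so that the slacks are unrestricted, it is*

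$$
\frac1\sigma\sqrt{\frac{\log(N+1)}T}.
$$

*(b) If $1\le k_0\le N$, $s_k=0$ for $k\le k_0$, and $s_k=\Delta>0$ for $k>k_0$, it is*

$$
\frac1\sigma\left(\sqrt{\frac{\log(k_0+1)}T}+\min\left\{\sqrt{\frac{\log(N+1)}T},\ \frac{\log(N+1)}{\Delta T}\right\}\right).
$$

*(c) If $s_k=(\log k)/\sqrt T$, it is*

$$
\frac{\log\log(N+2)}{\sigma\sqrt T}.
$$

**Proof:** Part (a) follows from $\sum_{k\le n}1/(k\ell_k)\asymp\ell_n$.

In (b), the first $k_0$ terms of $R_T(s)$ sum to order $\sqrt T\ell_{k_0}$. The remaining terms sum to at most a constant times $\min\{\sqrt T\ell_N,\ell_N^2/\Delta\}$. Conversely, $R_T(s)\ge\ell_N^2/(\Delta+\varepsilon_N)$.

In (c), $R_T(s)\asymp\sqrt T\sum_{k\le N}1/(k\log(k+1))$. ∎

Part (a) identifies the best possible replacement for the constant $\sqrt N\sigma^{-3}$ of CSOA.

Part (b) describes, for example, a classifier with many subgroup fairness constraints, of which at most $k_0$ come within $\Delta$ of their thresholds at the optimum. The other constraints stop affecting the order of the gap once $T\gtrsim\log^2(N+1)/(\Delta^2\log(k_0+1))$.

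Part (c) shows why the nested construction is needed. Each scale alone contributes only order $\sqrt T/\sigma$ to $G$, but the contributions of order $\log\log N$ scales add up.

## V. Conclusion

We have determined the optimal gap under zero average constraint violation, up to absolute constants, as a function of the horizon, the Slater margin, and the sorted slacks. The result holds under second-moment assumptions, in the parameter range of Theorems 1 and 2. The constraint with the $k$-th smallest slack contributes order $1/(\sigma k(s_k+\varepsilon_k))$ to the cumulative gap, and one algorithm attains the sum of these contributions without knowing the slacks.

The algorithm uses projections and knows $\sigma$ and $T$. We have not shown that the same rate is attainable with one linear minimization per round, or without these two parameters.

## Appendix A: Proof of Lemma 1

The function $W$ is convex on $[0,\infty)$, and $0\le W(z)\le w(z)/(2z)$ for $z>0$. In particular, $\Phi(S,\beta)\ge\max_iS_i$. By the first-order condition, $m_t$ attains the minimum in $\Phi(S_{t-1},\beta_t)$. We bound the two changes in the potential during a round.

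*Change of scale.* Convexity gives $W(u)\ge W(z_{t,i})-p_{t,i}(u-z_{t,i})$ for $u\ge0$. For every $\beta>0$, it follows that

$$
\Phi(S_{t-1},\beta)\ge\langle p_t,S_{t-1}\rangle+\beta\sum_i\big(W(z_{t,i})+p_{t,i}z_{t,i}\big),
$$

with equality at $\beta=\beta_t$. Since $z_{t,i}\ge2$, we have $W(z_{t,i})\le p_{t,i}z_{t,i}/8$. Also $\beta_t-\beta_{t-1}\le1/\beta_t$. Hence

$$
\Phi(S_{t-1},\beta_t)-\Phi(S_{t-1},\beta_{t-1})\le\tfrac98a_t.\tag{18}
$$

*Change of scores.* Let $\hat y=S_t-S_{t-1}$. We drop the index $t$ from $z$, $p$, $\rho$, $\mu$, and $\beta$, and put $\zeta_i=\min\{z_i,\beta\}\ge2$.

Clipping at $1/\rho_i$ changes the conditional mean by at most $\rho_i\mathbb E_ty_{t,i}^2\le\rho_i$. Therefore

$$
\mu_i\le\mathbb E_t\hat y_i\le\mu_i+2\rho_i,\qquad\mathbb E_t\hat y_i^2\le4,\qquad\frac{|\hat y_i|}\beta\le\frac2{\zeta_i}.\tag{19}
$$

Every point $\xi$ between $z_i$ and $z_i-\hat y_i/\beta$ satisfies $\xi\ge\zeta_i-2/\zeta_i\ge1$. In particular, $m_t\ge\max_iS_{t,i}$.

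The function $W''(\xi)=2\xi w(\xi)$ decreases on $[1,\infty)$, and $(\zeta_i-2/\zeta_i)^2\ge\zeta_i^2-4$. Thus $W''(\xi)\le2e^4\zeta_iw(\zeta_i)$ at all such points. Evaluating the new potential at $m_t$ and using Taylor's theorem gives

$$
\Phi(S_t,\beta)-\Phi(S_{t-1},\beta)\le\langle p,\hat y\rangle+\frac{e^4}\beta\sum_i\hat y_i^2\,\zeta_iw(\zeta_i).
$$

Now $\zeta_iw(\zeta_i)\le z_ip_i+\beta w(\beta)$. The choice of $t_0$ gives $(N+1)w(\beta)\le e^{-t}$, and the definition of $\rho$ gives $\langle p,\rho\rangle\le a_t$. With (19), these bounds yield

$$
\mathbb E_t\Phi(S_t,\beta_t)-\Phi(S_{t-1},\beta_t)\le\langle p_t,\mu_t\rangle+(2+4e^4)a_t+4e^{4-t}.\tag{20}
$$

Sum (18) and (20) over $t$. By (19),

$$
\mathbb E\Phi(S_T,\beta_T)\ge\mathbb ES_{T,i}\ge S_{0,i}+\mathbb E\sum_t\mu_{t,i}.
$$

The first claim follows because $\frac98+2+4e^4<222$ and $\sum_{t\ge1}4e^{4-t}<128$.

For the second claim, take $m=t_0$ in the definition of $\Phi(0,\beta_0)$. This gives $\Phi(0,\beta_0)\le t_0+1/2$, and $t_0+129\le222t_0$. ∎

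## Appendix B: Proof of Lemma 3

Put $r_k=(k+1)^{-2}$ for $0\le k\le N$, and note that $\ell_0=0$. Whenever $p_k>0$,

$$
\sqrt{4+\log(1/p_k)}\le2+\sqrt2\ell_k+\sqrt{[\log(r_k/p_k)]_+}.
$$

By Jensen's inequality and $[\log x]_+\le x/e$, the $p$-average of the last term is at most $\sqrt{\sum_kr_k/e}<1$. This proves (6).

For (7), note that $\lceil\sqrt k\rceil\le(k+1)^{3/4}$. This is immediate for $k=1,2$, and follows from $\sqrt k+1\le\sqrt{2(k+1)}$ for $k\ge3$. Consequently,

$$
\sum_{\sqrt k\le j\le k}\frac1{j\ell_j}\ge\frac1{\ell_k}\log\frac{k+1}{\lceil\sqrt k\rceil}\ge\frac{\ell_k}4.
$$

Suppose that the maximum in round $t$ is positive and is attained at $k$. Every $j$ with $\sqrt k\le j\le k$ then satisfies

$$
s_j\sqrt t\le s_k\sqrt t<c\ell_k\le\sqrt2c\ell_j.
$$

It follows that

$$
\max_k\Big[\frac{c\ell_k}{\sqrt t}-s_k\Big]_+\le\frac{4c}{\sqrt t}\sum_{j=1}^N\frac{\mathbf 1\{s_j\sqrt t\le\sqrt2c\ell_j\}}{j\ell_j}.
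$$

Sum over $t$, using $\sum_{t\le x}t^{-1/2}\le2\sqrt x$. With the convention $1/0=\infty$, the result is at most

$$
8c\sum_{j=1}^N\frac1j\min\Big\{\frac1{\varepsilon_j},\frac{\sqrt2c}{s_j}\Big\}\le8c(1+\sqrt2c)R_T(s).
$$

This proves (7). ∎

## Appendix C: Proof of Proposition 1

Put $\upsilon=5005/\sqrt T$. Choose $C_3$ so that Theorems 1 and 2 apply, $T\ge4+\log(N+1)$, and $\upsilon\le\sigma/4$.

Part (a) follows from $R_T(s)\asymp\sqrt T\ell_N$. The lower bound in (b) is (13), since both problems used there belong to the subclass.

For the upper bound in (b), keep the primal update of Algorithm 1. Run (3)–(4) with

$$
t_0=T,\qquad S_{0,k}=-\sqrt{2T}\,\ell_k,\qquad y_{t,0}=0,\qquad y_{t,k}=\tfrac12\big(h_k(x_t,\theta_t)+\upsilon+s_k/2\big)\quad(k\ge1).
$$

Taking $m=2\sqrt T$ in the definition of the potential gives

$$
\Phi(S_0,\beta_0)\le2\sqrt T+\frac{\sqrt T}4\sum_{k\ge0}(k+1)^{-2}\le3\sqrt T.
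$$

By (6) and $\beta_t\ge\sqrt T$,

$$
444a_t\le\frac{2220}{\sqrt T}+\frac14\sum_{k\ge1}p_{t,k}s_k.
$$

Moreover, $-2S_{0,k}\le Ts_k/2+3\sqrt T$ for every $k\ge1$. Applying Lemma 1 to each index therefore gives

$$
[V+\upsilon T]_+\le\mathbb E\sum_t\sum_{k\ge1}p_{t,k}\big(H_k(x_t)+\upsilon+\tfrac34s_k\big)+2500\sqrt T.
$$

The point $u=(1-\upsilon/\sigma)x^\star+(\upsilon/\sigma)\tilde x$ satisfies $H_k(u)\le-\upsilon-\frac34s_k$ and $F(u)\le F^\star+\upsilon/\sigma$. Using (9) with $u_t\equiv u$, we obtain

$$
\sigma G+2[V+\upsilon T]_+\le\upsilon T+5005\sqrt T=2\upsilon T.
$$

If $V>0$, this inequality and (5) imply $V\le0$, a contradiction. Hence $V\le0$ and $G\le10010\sqrt T/\sigma$. ∎
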